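\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Sharp bounds on the reserve in an Omega model]{Sharp bounds on the reserve of the best double barrier strategy in a spectrally negative L\'evy Omega model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the reserve $c_1^*$ left by the best double barrier dividend strategy can be, when each payment costs $\beta$, the surplus is a spectrally negative L\'evy process, and bankruptcy occurs below zero at a non-increasing, ultimately constant rate. Let $q$ be the discount rate and $\Phi(q)$ the positive root of the Lundberg equation. With no assumption on the L\'evy measure, we prove that $\Phi(q)c_1^*\leq A(\Phi(q)\beta)$ for an explicitly described function $A$, which decreases from $0.5569\ldots$ to $0$ and satisfies $A(b)\sim e^{-b-2}$. The bound is best possible for every cost: a process with bounded claims attains it under classical ruin, and it is approached under Parisian ruin. If the bankruptcy rate is at most $\phi$, the reserve vanishes once $\Phi(q)\beta>\log(1+\phi/q)-\phi/(q+\phi)$, and this threshold is also best possible. For completely monotone L\'evy densities, we show that the reserve is at most that of some Brownian model with Parisian ruin and the same $q$, $\phi$, $\beta$ and $\Phi(q)$.
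\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine how much capital a company keeps, at most, after a dividend payment in De Finetti's problem with a fixed transaction cost. A double barrier strategy waits until the surplus exceeds a level $c_2$ and then pays it down to a level $c_1$, which we call the \emph{reserve}. Such strategies were studied by Jeanblanc-Picqu\'e and Shiryaev \cite{JS} and Paulsen \cite{Pa} for diffusions, and by Loeffen \cite{L09a} for spectrally negative L\'evy processes (SNLPs). In the Omega model of Albrecher, Gerber and Shiu \cite{AGS}, a company with surplus $x<0$ goes bankrupt at a rate $\omega(x)$. The fluctuation theory of this model for SNLPs is due to Li and Palmowski \cite{LP}, and Mata and Renaud \cite{MR} solved its dividend problem without costs for log-convex L\'evy tails.

The closest work to ours is that of Mata \cite{M}, who added a cost $\beta$ per payment to the Omega model. He showed that, if the L\'evy tail is log-convex, a unique pair $(c_1^*,c_2^*)$ is optimal, and that the reserve $c_1^*$ vanishes from a critical cost $\beta_{\max}$ onwards. Both $c_1^*$ and $\beta_{\max}$ are defined through the solution of an integral equation, and they are computed model by model. This leaves open how large they can be, and in particular whether a harsh bankruptcy rule and a suitable claim distribution can make a large reserve optimal.

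Little seems to be known about this even for classical ruin without costs. The best barrier was characterised by Avram, Palmowski and Pistorius \cite{APP}, and it is explicit for Brownian motion \cite{JS,GS04}. The papers \cite{L08,LR}, and more recently \cite{BER,Mi,XLXP}, concern the form of an optimal strategy. We know of no earlier sharp bound on the position of the barriers that holds for all SNLPs.

We measure money in units of $1/\Phi(q)$, where $q$ is the discount rate and $\Phi(q)$ is the positive root of the Lundberg equation. This is a natural unit, as $e^{-\Phi(q)x}$ is the expected discount factor over the time needed to earn an amount $x$. Our main result, Theorem \ref{thm:main}, states that the best double barrier strategy satisfies
\[
\Phi(q)c_1^*\leq A(\Phi(q)\beta)<a_0=0.5569\ldots,\qquad\text{where } a_0e^{a_0/2}=2/e,
\]
for every SNLP and every bankruptcy rate function in the sense of Definition \ref{def:omega}. The function $A$ is built from piecewise polynomials, and it cannot be lowered at any point. The constant $a_0$ is also the sharp bound for the best barrier without costs, including in De Finetti's original problem.

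The extremal claims have a truncated exponential density and an atom at the point of truncation, so their tail is not log-convex. However, the ceiling $a_0$ and the decay $A(b)\sim e^{-b-2}$ are already sharp under the assumptions of \cite{M}. For rates bounded by $\phi$ we find the least upper bound on $\beta_{\max}$ (Theorem \ref{thm:betamax}). For completely monotone L\'evy densities we reduce the extremal problem with given $\phi$ to Brownian motion with Parisian ruin (Theorem \ref{thm:cm}).

The proof has two parts. A regeneration argument shows that, on the positive half-line, every Omega scale function is a multiple of the ordinary scale function of a Cram\'er--Lundberg process. We then bound any such function from below by a signed mixture of translates of one extremal scale function.

The rest of the paper is organised as follows. Section \ref{sec:prelim} describes the model, and Section \ref{sec:scale} contains the reduction to Cram\'er--Lundberg processes. In Section \ref{sec:barrier} we recall the double barrier strategies and construct the extremal models. Section \ref{sec:main} proves the main theorem, Section \ref{sec:bounded} treats a given maximal bankruptcy rate, and Section \ref{sec:num} gives some numerical values.

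\section{Preliminaries}\label{sec:prelim}

\subsection{L\'evy processes}
Let $X$ be an SNLP which is not the negative of a subordinator. We write $\psi(s)=\log\e[e^{sX_1}]$ for its Laplace exponent and $\nu$ for the L\'evy measure of its jump sizes, a measure on $(0,\infty)$. Unless stated otherwise, nothing is assumed about $\nu$. The law of $X$ started at $x$ is $\p_x$, and $\p=\p_0$. For $q>0$, let $\Phi(q)$ be the positive root of $\psi(s)=q$. With $\tau_c^+=\inf\{t>0:X_t>c\}$ and $\tau_c^-=\inf\{t>0:X_t<c\}$, we have $\e[e^{-q\tau_c^+}]=e^{-\Phi(q)c}$ for $c\geq0$.

\subsection{Optimisation problem}
\begin{definition}\label{def:omega}
A \emph{bankruptcy rate function} with maximal rate $\phi\in(0,\infty)$ is a non-increasing function $\omega\colon\reals\to[0,\phi]$ which vanishes on $[0,\infty)$ and equals $\phi$ near $-\infty$. \emph{Parisian ruin} is the case $\omega=\phi\ind_{(-\infty,0)}$. We write $\kappa=1+\phi/q$.
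\end{definition}

This class contains the rate functions of \cite{M,MR}. A strategy pays lump sums, none of which may leave a negative surplus, and a payment of size $z$ yields $z-\beta$, where $\beta>0$. Bankruptcy occurs at rate $\omega(x)$ while the controlled surplus is at $x$. The performance of a strategy is the expected sum of its net payments before bankruptcy, discounted at rate $q>0$. We also consider \emph{classical ruin}, which occurs as soon as the surplus is negative.

\subsection{Normalisation}\label{sec:norm}
Replacing $X$, $\beta$ and $\omega$ by $\lambda X$, $\lambda\beta$ and $\omega(\cdot/\lambda)$ multiplies all levels by $\lambda$ and divides $\Phi(q)$ by $\lambda$. \emph{In all proofs we therefore assume that $\Phi(q)=1$.} A linear change of time multiplies $q$ and $\omega$ by a common factor, and changes neither $\Phi(q)$ nor the levels. Hence the value of $q$ in our examples is immaterial.

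\section{Scale functions}\label{sec:scale}

The scale function $W_q$ is the continuous increasing function on $[0,\infty)$ with Laplace transform $1/(\psi(s)-q)$ for $s>\Phi(q)$. We use two standard facts, see \cite{KKR}. The function $e^{-\Phi(q)x}W_q(x)$ increases to a finite limit, and
\begin{equation}\label{eq:exitW}
\e_x\big[e^{-q\tau_c^+};\tau_c^+<\tau_0^-\big]=W_q(x)/W_q(c),\qquad 0\leq x<c .
\end{equation}
By \eqref{eq:exitW} and spatial homogeneity, $W_q(x)/W_q(x+h)$ is non-decreasing in $x$ for each $h>0$. Thus $W_q$ is log-concave, as is well known.

\subsection{Omega scale functions}
Let $\cH$ be the Omega scale function of the intensity $q+\omega$, denoted by $\cH^{\omega_q}$ in \cite{M}. It is positive, and by \cite[Theorem 2.5]{LP},
\begin{equation}\label{eq:exitH}
\e_x\Big[\exp\Big(-\int_0^{\tau_c^+}(q+\omega(X_t))\diff t\Big);\tau_c^+<\infty\Big]=\frac{\cH(x)}{\cH(c)},\qquad x\leq c .
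\end{equation}
Its integral equation can be written as
\begin{equation}\label{eq:mix}
\cH(x)=\int_0^\infty W_q(x+y)\,m(y)\diff y,\qquad m(y)=\omega(-y)\cH(-y),\quad x\geq 0;
\end{equation}
see \cite[Remark 6]{LP}, or Equation (2) and Lemma 2.2 in \cite{MR}. For large $y$, and for all $y>0$ under Parisian ruin, $m(y)$ is a multiple of $e^{-\Phi(q+\phi)y}$. Hence $e^{-\Phi(q)x}\cH(x)$ also increases to a finite limit. Under classical ruin we set $\cH=W_q$. Positive multiplicative constants in $\cH$ will play no role.

\subsection{Reduction to a Cram\'er--Lundberg model}
From now on, a prime denotes the right derivative, a hat denotes the Laplace transform, and $*$ is convolution on $[0,\infty)$. We write $\delta_0$ for the unit mass at $0$, and $E(x)=e^x$.

\begin{definition}
A continuous function $F\colon[0,\infty)\to(0,\infty)$ is a \emph{CL function} with kernel $k$ if $F=F(0)+k*F$, where $k\geq 0$ is bounded, non-increasing and right-continuous, and $\hat k(1)=1$.
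\end{definition}

Let $n=-\diff k$, a finite measure on $(0,\infty)$. For large $s$ we have
\begin{equation}\label{eq:LT}
\hat F(s)\,\big(s-s\hat k(s)\big)=F(0).
\end{equation}
So if $q=k(\infty)>0$, then $F/F(0)$ is the $q$-scale function of the Cram\'er--Lundberg process with unit premium rate and L\'evy measure $n$, and this process has $\Phi(q)=1$. Part (2) of the next lemma is the usual ladder height factorisation, as in \cite{GS98}.

\begin{lemma}\label{lem:CL}
Let $F$ be a CL function, and put
\begin{equation}\label{eq:j}
j(x)=k(x)-\int_0^\infty e^{-y}k(x+y)\diff y=\int_{(x,\infty)}e^{x-z}\,n(\diff z)\geq0 .
\end{equation}
\begin{enumerate}
\item $F$ is locally Lipschitz, $F'-F(0)k$ is continuous, $F'(0)=k(0)F(0)$, and $F\leq F'\leq k(0)F$.
\item $(\delta_0-j)*F=F(0)E$. Equivalently, $F=E*U$ with $U=F(0)\sum_{i\geq0}j^{*i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating the equation gives $F'=F(0)\sum_{i\geq1}k^{*i}$, and the terms with $i\geq 2$ have a continuous sum which vanishes at $0$. Also $F'=F(0)k+k*F'\leq k(0)F$. As $\hat k(1)=1$, we have $1-\hat j(s)=s(1-\hat k(s))/(s-1)$, so (2) follows from \eqref{eq:LT}. Finally, $F'-F$ is the density of $U$ on $(0,\infty)$, and is therefore non-negative.
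\end{proof}

In the next proof we represent bankruptcy through inspections at Poisson times. This device is standard; see \cite{AI,LP}.

\begin{proposition}\label{prop:reduction}
Let $\Phi(q)=1$.
\begin{enumerate}
\item For every bankruptcy rate function, the restriction of $\cH$ to $[0,\infty)$ is a CL function, and its kernel satisfies $k(0)\leq\kappa\,k(\infty)\leq\kappa$.
\item For every $\varepsilon>0$, $W_q(\varepsilon+\cdot)$ is a CL function.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $F$ be the function in question. Let $X_0=0$, and let $S$ be the running supremum of $X$, which is continuous. We first define a process $Z$.

In case (1), take an independent Poisson process of rate $\phi$, with independent marks $\Lambda\geq0$ such that $\p(x+\Lambda<0)=\omega(x+)/\phi$. Put $Z_t=X_t+\Lambda$ at a Poisson time with mark $\Lambda$, and $Z_t=+\infty$ at other times. In case (2), put $Z_t=X_t+\varepsilon$. In both cases, take an independent exponential time $\mathbf e_q$ of rate $q$, and redefine $Z_{\mathbf e_q}=-\infty$. The process $X$ spends no time at the countably many discontinuities of $\omega$, so \eqref{eq:exitH} and \eqref{eq:exitW} both read
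\begin{equation}\label{eq:signal}
F(x)/F(c)=\p\big(x+Z_t\geq0\text{ for all }t\leq\tau_{c-x}^+\big),\qquad 0\leq x<c .
\end{equation}
Define
\[
T_1=\inf\{t:Z_t<S_t\},\qquad M_t=\inf_{T_1\leq s\leq t}Z_s,\qquad T_2=\inf\{t\geq T_1:X_t\geq M_t\},
\]
and set $G=S_{T_1}$ and $D=G-M_{T_2}$. We have $T_1\leq T_2\leq\mathbf e_q$ and $Z_{T_1}\leq G$, so $D\in[0,\infty]$. On $[T_1,T_2)$ we have $X<M\leq G$, so $S_{T_2}=G$. If $T_2=\mathbf e_q$, then $D=\infty$. If $T_2<\mathbf e_q$, then
\begin{equation}\label{eq:meet}
X_{T_2}=M_{T_2}=G-D.
\end{equation}
Indeed, right-continuity gives $X_{T_2}\geq M_{T_2}$. The reverse inequality holds because $X_{T_2}\leq Z_{T_2}$ and, when $T_2>T_1$, also $X_{T_2}\leq X_{T_2-}\leq M_{T_2-}$.

For $y>0$ we have $\{G>y\}=\{\tau_y^+<T_1\}$, and $X=S=y$ at time $\tau_y^+$. By the strong Markov property,
\[
\p(G>y+z,\,D\in\cdot\,)=\p(G>y)\,\p(G>z,\,D\in\cdot\,),\qquad y,z>0 .
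\]
Moreover $\p(G>y)\leq e^{-y}$. This probability is at least $e^{-\Phi(q+\phi)y}$ in case (1), and at least $W_q(\varepsilon-y)/W_q(\varepsilon)$ for $y<\varepsilon$ in case (2). So $G$ is exponential with some rate $\lambda\in(0,\infty)$, and it is independent of $D$.

Before $T_1$ we have $Z\geq S\geq0$, so the event in \eqref{eq:signal} occurs if $G>c-x$. If $G<c-x$, its condition holds up to time $T_2$ exactly when $x+G-D\geq0$. In that case, by \eqref{eq:meet}, the surplus starts afresh at time $T_2$ from $x+G-D$. Setting $F=0$ on $[-\infty,0)$, we obtain
\[
F(x)=e^{-\lambda(c-x)}F(c)+\int_x^c\lambda e^{-\lambda(y-x)}\,\e[F(y-D)]\diff y .
\]
Hence $F$ is locally absolutely continuous on $[0,\infty)$, with $F'(x)=\lambda\e[F(x)-F(x-D)]$ almost everywhere. Integration gives $F=F(0)+k*F$ with $k(y)=\lambda\p(D>y)$. As $e^{-x}F(x)$ has a finite positive limit, \eqref{eq:LT} holds for $s>1$ and $\hat F(1+)=\infty$. Thus $\hat k(1)=1$, and in particular $k(\infty)\leq1$.

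Finally, in case (1) we have $D=\infty$ whenever $\mathbf e_q$ precedes the first Poisson time. So $k(\infty)\geq\lambda q/(q+\phi)\geq k(0)/\kappa$.
\end{proof}

\section{Double barrier strategies}\label{sec:barrier}

\subsection{The best double barrier strategy}
For $c_1\geq0$ and $c_2>c_1+\beta$, put
\[
g(c_1,c_2)=\frac{\cH(c_2)-\cH(c_1)}{c_2-c_1-\beta}.
\]
From an initial surplus $x\in[0,c_2]$, the $(c_1,c_2)$ strategy has performance $\cH(x)/g(c_1,c_2)$. This follows from the exit identities alone; see \cite[Proposition 4.1]{M} and \cite{L09a}. Let $C^*$ be the set of minimisers of $g$, and $g^*$ the minimum. The set $C^*$ is non-empty, because $\cH(c_2)-\cH(c_1)\geq(1-e^{-\Phi(q)\beta})\cH(c_2)$ and $\cH$ grows exponentially, so that $g$ has compact sublevel sets.

The elements of $C^*$ are the best double barrier strategies for a small positive initial surplus. In particular, a double barrier strategy that is optimal for every initial surplus belongs to $C^*$. Under the assumptions of \cite{M}, which include a log-convex L\'evy tail, $C^*$ has a single element, and it is optimal among all strategies \cite[Theorem 6.1 and Lemma 6.1]{M}.

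\begin{lemma}\label{lem:foc}
Let $(c_1,c_2)\in C^*$ and $v=\cH/g^*$. Then $y\mapsto v(y)-y$ attains its maximum over $[0,c_2]$ at $c_1$. In particular $\cH'(c_1)\leq g^*$. Moreover,
\begin{equation}\label{eq:beta}
\beta=v(c_1)+c_2-c_1-v(c_2).
\end{equation}
\end{lemma}

\begin{proof}
We have $v(c_2)-v(y)\geq c_2-y-\beta$ for $y\in[0,c_2]$. This holds by minimality if $y<c_2-\beta$, and by monotonicity of $v$ otherwise. There is equality at $y=c_1$.
\end{proof}

\subsection{A family of extremal models}
For $a>0$, let
\[
I(a)=\{\alpha>0:\alpha^2e^{-\alpha a}\geq e^{a}\}\subset(1,\infty).
\]
The function $\alpha^2e^{-\alpha a}$ is strictly log-concave in $\alpha$, with maximum $4/(ea)^2$ at $\alpha=2/a$. So $I(a)$ is non-empty exactly when $a\leq a_0$, where $a_0e^{a_0/2}=2/e$. Equivalently, $a_0$ is twice the value of Lambert's function at $1/e$. On $(0,a_0]$, the compact interval $I(a)$ shrinks continuously as $a$ increases.

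For $\alpha\in I(a)$, put
\[
r=\frac{\alpha^2e^{-\alpha a}-e^a}{1+\alpha}\geq0,\qquad p=e^a+r .
\]
The \emph{extremal model} with parameters $(a,\alpha)$ is the Cram\'er--Lundberg process with unit premium rate and
\begin{equation}\label{eq:extremal}
\nu(\diff z)=\alpha^2e^{-\alpha z}\ind_{(0,a)}(z)\diff z+r\,\delta_a(\diff z),\qquad q=p/\alpha .
\end{equation}
As $\alpha e^{-\alpha a}-p/\alpha=r$, the kernel $k_0(x)=q+\nu(x,\infty)$ equals $\alpha e^{-\alpha x}$ on $[0,a)$ and $p/\alpha$ on $[a,\infty)$. Integration gives
\begin{equation}\label{eq:char}
s-s\hat k_0(s)=\frac{s^2-(p-rs)e^{-as}}{s+\alpha}.
\end{equation}
This vanishes at $s=1$, so $\hat k_0(1)=1$. The function \eqref{eq:j} associated with $k_0$ is
\begin{equation}\label{eq:j0}
j_0=J\,\ind_{[0,a)},\qquad\text{where } J(x)=\frac{\alpha^2e^{-\alpha x}-e^x}{1+\alpha}.
\end{equation}

Let $V=V_{a,\alpha}$ be the CL function with kernel $k_0$ and $V(0)=1/\alpha$, and let $L(x)=x+1/\alpha$. By \eqref{eq:LT} and \eqref{eq:char}, we have $V=L$ on $[0,a]$ and
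\begin{equation}\label{eq:delay}
L(x)-V(x)=\int_0^{x-a}\big(r-p(x-a-y)\big)V(y)\diff y,\qquad x\geq a .
\end{equation}
Thus $V$ is a polynomial between any two consecutive multiples of $a$. We define
\[
b(a,\alpha)=\max_{x\geq a}\big(L(x)-V(x)\big),\qquad B(a)=\max_{\alpha\in I(a)}b(a,\alpha).
\]
We will also use the increasing function
\begin{equation}\label{eq:f}
f(z)=\max_{x\geq0}\Big(x-\frac{e^x-1}{z}\Big)=\log z-1+\frac1z,\qquad z\geq1 .
\end{equation}

\begin{lemma}\label{lem:B}
\begin{enumerate}
\item $b(a,\alpha)=\int_0^\infty(1-V'(x))^+\diff x$.
\item $B$ is continuous and strictly decreasing on $(0,a_0]$, and $B(a_0)=0$.
\item $B(a)\leq f(1+1/(ea))$, and $B(a)=\log(1/a)-2+o(1)$ as $a\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:delay}, $V'$ is locally absolutely continuous on $[a,\infty)$, with $V'(a)=1-r/\alpha\leq1$ and
\[
V''(x)=V(x-a)\Big(p-r\,\frac{V'(x-a)}{V(x-a)}\Big).
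\]
As a multiple of a scale function, $V$ is log-concave, so the bracket is non-decreasing. Hence $V'$ is first non-increasing and then non-decreasing on $[a,\infty)$, and $V'\geq V\to\infty$. So there is $c\geq a$ such that $V'\leq1$ on $[0,c]$ and $V'\geq 1$ on $(c,\infty)$. This proves (1).

(2) By \eqref{eq:delay}, $V(x)$ is jointly continuous in $(x,a,\alpha)$. Since $V(x)\geq e^x/\alpha$, the function $b$ is continuous, and so is $B$. If $a=a_0$, then $r=0$ and $V\geq L$, so $B(a_0)=0$.

Let $a'<a$ and $\alpha\in I(a)$. The function $J$ is positive on $[0,a)$, so \eqref{eq:j0} and Lemma \ref{lem:CL}(2) give $V_{a',\alpha}<V_{a,\alpha}$ on $(a',\infty)$. Hence $b(a',\alpha)>b(a,\alpha)$.

(3) Write $V=E*U_0$ as in Lemma \ref{lem:CL}. By \eqref{eq:j0} we have $1-\int j_0=p/\alpha$, so $U_0$ has total mass $1/p$. By \eqref{eq:delay}, $L-V$ is a translate of the convolution of $U_0$ with
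\[
x\mapsto\int_0^x\big(r-p(x-y)\big)e^y\diff y=p\Big(x-\frac{e^x-1}{pe^{-a}}\Big).
\]
Thus $b(a,\alpha)\leq f(pe^{-a})$, and $pe^{-a}\leq1+r\leq1+\alpha e^{-\alpha a}\leq1+1/(ea)$.

On the other hand, $V(x)\leq e^x/p$. Taking $x=\log p$ gives $b(a,\alpha)\geq\log p-1$. For small $a$ we may choose $\alpha=1/a$, and then $p\geq1/(ea(1+a))$. The two bounds give the expansion.
\end{proof}

\begin{definition}
Let $A\colon(0,\infty)\to(0,a_0)$ be the inverse function of $B$.
\end{definition}

By Lemma \ref{lem:B}, $A$ is continuous and decreasing, $A(0+)=a_0$, and $A(b)\sim e^{-b-2}$ as $b\to\infty$.

\section{Verification of the bound}\label{sec:main}

Our main result says that no model has a larger reserve than the family \eqref{eq:extremal}.

\begin{theorem}\label{thm:main}
Let $X$ be any SNLP which is not the negative of a subordinator, and let $q,\beta>0$. Consider any bankruptcy rate function, or classical ruin.
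\begin{enumerate}
\item Every $(c_1^*,c_2^*)\in C^*$ satisfies
\begin{equation}\label{eq:main}
\Phi(q)\,c_1^*\leq A\big(\Phi(q)\beta\big).
\end{equation}
\item Every minimiser $a^*$ of $\cH'$ on $[0,\infty)$, that is, every best barrier without transaction costs, satisfies $\Phi(q)a^*\leq a_0$.
\item The bound \eqref{eq:main} is best possible for all prescribed positive values of $q$, $\beta$ and $\Phi(q)$. Under classical ruin, it is attained by an element of $C^*$ in a rescaled model \eqref{eq:extremal}. Under Parisian ruin with $\phi\to\infty$, it is approached by Cram\'er--Lundberg processes with absolutely continuous claims.
\end{enumerate}
\end{theorem}

The constant in (2) is attained as well; see Proposition \ref{prop:BM}. The theorem rests on the following comparison.

\begin{proposition}\label{prop:key}
Let $v$ be a CL function and let $a>0$. Suppose that $v'(a)\leq1$ and that
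\[
d(x):=v(a)+x-a-v(x)\geq0\qquad\text{for } x\in[0,a].
\]
Then $a\leq a_0$, and $d(x)\leq B(a)$ for all $x\geq a$.
\end{proposition}

We prove this through three lemmas, in which $v$ and $a$ are as in the proposition, and $k$, $n$ and $j$ are associated with $v$. Let $u$ be equal to $v$ on $[0,a]$ and to $v(a)+x-a$ on $[a,\infty)$. Let $\alpha>0$ be the solution of
\begin{equation}\label{eq:alpha}
\alpha v(0)+\alpha d(0)+\alpha^2\int_0^ae^{\alpha y}d(y)\diff y=1 .
\end{equation}
It exists and is unique, since the left-hand side increases continuously from $0$ to $\infty$. The functions $L$ and $J$ are defined on $[0,\infty)$ by the same formulas as before, with this value of $\alpha$. Put
\[
w(x)=\alpha d(x)+\alpha^2\int_x^ae^{\alpha(y-x)}d(y)\diff y,\qquad 0\leq x\leq a,
\]
and let $P=1-w$ on $[0,a]$ and $P=1$ on $[a,\infty)$. Then $P$ is continuous because $d(a)=0$, and $P(0)=\alpha v(0)$ by \eqref{eq:alpha}. Finally, let
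\[
\mu(\diff y)=\alpha v(0)\,\delta_0(\diff y)+P'(y)\diff y
\]
be the signed measure on $[0,a]$ with distribution function $P$.

\begin{lemma}\label{lem:mu}
We have $u=L*\mu$, $0\leq P\leq1$ and $\alpha>1$.
\end{lemma}

\begin{proof}
Differentiation gives $w'=\alpha(d'-w)$ on $[0,a)$. Hence
\begin{equation}\label{eq:ode}
P'=\alpha(u'-P)\qquad\text{on }[0,\infty).
\end{equation}
So $e^{\alpha x}P(x)$ is increasing, and $P>0$. Also $P\leq1$ because $w\geq0$. Integrating \eqref{eq:ode}, we obtain
\[
u(x)=\frac{P(x)}\alpha+\int_0^xP(y)\diff y=(L*\mu)(x).
\]
At $x=a$ this gives $1/\alpha<v(a)$, and $v(a)\leq v'(a)\leq1$ by Lemma \ref{lem:CL}.
\end{proof}

The measure $\mu$ need not be positive. The next lemma provides the positivity that we need, and it relies on $k$ being non-increasing.

\begin{lemma}\label{lem:pos}
We have $(j*\mu)(x)\geq0$ for all $x\geq a$.
\end{lemma}

\begin{proof}
Let $Q(y)=\int_{(y,\infty)}e^{-z}\mu(\diff z)$ for $y\in\reals$. For $y\in[0,a]$, integration by parts and Fubini's theorem give
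\begin{align*}
e^yQ(y)&=w(y)-\int_y^ae^{y-z}w(z)\diff z\\
&=\alpha d(y)+\frac{\alpha}{1+\alpha}\int_y^a\big(\alpha^2e^{\alpha(z-y)}-e^{y-z}\big)d(z)\diff z .
\end{align*}
This is non-negative because $\alpha>1$. For $y>a$ we have $Q(y)=0$, and for $y<0$ we have $Q(y)=Q(0)+\alpha v(0)$. So $Q\geq0$ on $\reals$. By \eqref{eq:j}, for $x\geq a$,
\[
(j*\mu)(x)=\int_{(0,\infty)}e^{x-z}\,Q(x-z)\,n(\diff z)\geq0 . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\alpha\in I(a)$, and $v\geq V_{a,\alpha}*\mu$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
We have $1-\hat J(s)=s^2/((s+\alpha)(s-1))$ and $\hat L(s)=(s+\alpha)/(\alpha s^2)$, so $(\delta_0-J)*L=E/\alpha$. On $[0,a]$ we have $v=L*\mu$. By Lemma \ref{lem:CL}(2),
\[
(\delta_0-j)*\mu*L=v(0)E=\alpha v(0)\,(\delta_0-J)*L\qquad\text{on }[0,a].
\]
Convolution with $L$ is injective on signed measures on $[0,a]$, since a distribution function $N$ with $N(x)/\alpha+\int_0^xN=0$ vanishes. Therefore
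\begin{equation}\label{eq:local}
(\delta_0-j)*\mu=\alpha v(0)\,(\delta_0-J)\qquad\text{on }[0,a].
\end{equation}
Comparing densities and using \eqref{eq:ode}, we get for almost every $x\in(0,a)$
\begin{equation}\label{eq:dens}
\alpha v(0)J(x)=(j*\mu)(x)-\alpha v'(x)+\alpha P(x).
\end{equation}
Each of $j*\mu$ and $\alpha v'$ is the sum of $\alpha v(0)k$ and a continuous function on $[0,\infty)$. So both sides of \eqref{eq:dens} are continuous, and the identity holds at $x=a$. By Lemma \ref{lem:pos},
\[
\alpha v(0)J(a)=(j*\mu)(a)+\alpha\big(1-v'(a)\big)\geq0 .
\]
This says that $\alpha\in I(a)$.

Now $V=V_{a,\alpha}$ and $j_0$ are defined. As $\mu$ is carried by $[0,a]$, Equation \eqref{eq:local} extends to $[0,\infty)$ in the form
\[
(\delta_0-j)*\mu=\alpha v(0)\,(\delta_0-j_0)-R,\qquad R=(j*\mu)\ind_{[a,\infty)}\geq0 .
\]
Convolve with $V$, and apply Lemma \ref{lem:CL}(2) to both $V$ and $v$. The result is
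\[
(\delta_0-j)*(v-V*\mu)=R*V\geq0 .
\]
The convolution inverse $\sum_{i\geq0}j^{*i}$ of $\delta_0-j$ is a positive measure, so $v\geq V*\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
As $I(a)$ is non-empty, $a\leq a_0$. For $x\geq a$, Lemmas \ref{lem:mu}, \ref{lem:compare} and \ref{lem:B}(1) give
\[
d(x)=u(x)-v(x)\leq\big((L-V)*\mu\big)(x)=\int_0^x\big(1-V'(y)\big)P(x-y)\diff y\leq b(a,\alpha)\leq B(a). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) We may assume that $c_1^*>0$. In an Omega model, $v=\cH/g^*$ is a CL function by Proposition \ref{prop:reduction}. By Lemma \ref{lem:foc}, Proposition \ref{prop:key} applies with $a=c_1^*$, and \eqref{eq:beta} gives $\beta=d(c_2^*)\leq B(c_1^*)$. Thus $c_1^*\leq A(\beta)$. Under classical ruin, we apply the same argument to $v(\varepsilon+\cdot)$ and $a=c_1^*-\varepsilon$, and let $\varepsilon\downarrow0$.

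(2) If $a^*>0$, apply Proposition \ref{prop:key} to $v=\cH/\cH'(a^*)$ and $a=a^*$, with the same shift under classical ruin.

(3) Let $a=A(\beta)$, choose $\alpha$ with $b(a,\alpha)=\beta$, and let $c>a$ maximise $L-V$. In the model \eqref{eq:extremal} with classical ruin we may take $\cH=V$. By Lemma \ref{lem:B}(1), $V(x)-V(y)\geq x-y-\beta$ for $0\leq y\leq x$, with equality at $(y,x)=(a,c)$. Hence $g\geq1=g(a,c)$, and $(a,c)\in C^*$.

For Parisian ruin, fix any $a\in(0,A(\beta))$, and choose $\alpha$ with $b(a,\alpha)>\beta$. Then there is $c>a+\beta$ such that
\begin{equation}\label{eq:strict}
V(c)-V(a)<c-a-\beta .
\end{equation}
Let $0<\eta<a/2$. Spreading the atom in \eqref{eq:extremal} uniformly over $(a-\eta,a)$ decreases $\hat k_0(1)$, and spreading it over $(a,a+\eta)$ increases $\hat k_0(1)$. A suitable mixture of the two gives an absolutely continuous L\'evy measure, with the same $q$ and with $\Phi(q)=1$. Let $V_\eta$ be its CL function with $V_\eta(0)=1/\alpha$. Then $V_\eta=L$ on $[0,a-\eta]$. As $\eta\downarrow0$ the kernels converge in $L^1$, so $V_\eta\to V$ locally uniformly by Gronwall's lemma. Hence \eqref{eq:strict} holds for $V_\eta$ if $\eta$ is small.

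By \eqref{eq:mix}, under Parisian ruin we may take
\[
\cH(x)=\int_0^\infty\theta e^{-\theta y}\,V_\eta(x+y)\diff y,\qquad\theta=\Phi(q+\phi).
\]
Then $\cH'\geq1-e^{-\theta\eta}$ on $[0,a-2\eta]$. As $\phi\to\infty$, we have $\theta\to\infty$ and $\cH\to V_\eta$ pointwise. So $g^*\leq g(a,c)<1-e^{-\theta\eta}$ for large $\phi$. By Lemma \ref{lem:foc}, every element of $C^*$ then has $c_1^*>a-2\eta$, and this level is arbitrarily close to $A(\beta)$. The scalings of Section \ref{sec:norm} give the prescribed values of $q$ and $\Phi(q)$.
\end{proof}

\section{Reserves when the maximal bankruptcy rate is given}\label{sec:bounded}

We now fix $\phi$. The examples in this section are Brownian motions with Parisian ruin. They satisfy the assumptions of \cite{M}, so their best double barrier strategy is unique and optimal among all strategies.

\subsection{Brownian models}
The Brownian motions with drift for which $\Phi(q)=1$ are given by
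\[
\psi(s)-q=\frac q\rho\,(s-1)(s+\rho),\qquad\rho>0 .
\]
Here $W_q$ is a multiple of $e^x-e^{-\rho x}$. By \eqref{eq:mix}, the Parisian scale function is a multiple of
\[
\cH_\rho(x)=e^x-\xi_\rho\,e^{-\rho x},\qquad\xi_\rho=\frac{\theta-1}{\theta+\rho},\qquad\theta=\Phi(q+\phi).
\]
Since $(\theta-1)(\theta+\rho)=\rho(\kappa-1)$, the number $\xi_\rho$ is the solution in $(0,1)$ of
\begin{equation}\label{eq:xi}
\frac{(1+\rho\xi)(1+\xi/\rho)}{(1-\xi)^2}=\kappa .
\end{equation}
The left-hand side increases with $\xi$. In particular, $\xi_\rho\to1$ as $\phi\to\infty$ for fixed $\rho$, and $\rho\xi_\rho\to\kappa-1$ as $\rho\to\infty$ for fixed $\phi$. We write $g_\rho$ and $c_1^\rho$ for the function $g$ and the optimal reserve of this model.

\begin{lemma}\label{lem:test}
If $g_\rho(a,c)\leq\cH_\rho'(a)$ for some $c>a+\beta$, then $c_1^\rho\geq a$.
\end{lemma}

\begin{proof}
The mean of $\cH_\rho'$ over $[a,c]$ is less than $g_\rho(a,c)$, hence less than $\cH_\rho'(a)$. By convexity, $\cH_\rho'>\cH_\rho'(a)$ on $[0,a)$. But Lemma \ref{lem:foc} gives $\cH_\rho'(c_1^\rho)\leq g_\rho(a,c)\leq\cH_\rho'(a)$.
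\end{proof}

The next result shows that a log-convex tail improves neither the ceiling $a_0$ nor the decay $e^{-b-2}$ in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:BM}
Let $\Phi(q)=1$ and $a>0$.
\begin{enumerate}
\item If $a<a_0$, there are $\rho$ and $\phi$ such that $c_1^\rho\geq a$ for all small $\beta$. Under classical ruin with $\rho=2/a_0$, the minimiser of $W_q'$ is $a_0$.
\item If $ae^a<e^{-\beta-2}$, there are $\rho$ and $\phi$ such that $c_1^\rho\geq a$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $\rho=2/a_0$, the increasing function $e^x-\rho^2e^{-\rho x}$ vanishes at $a_0$. This gives the second claim, and it shows that $\cH_\rho''(a)<0$ for large $\phi$. For $c$ slightly above $a$, the mean of $\cH_\rho'$ over $[a,c]$ is then less than $\cH_\rho'(a)$. So Lemma \ref{lem:test} applies for small $\beta$.

(2) Take $\rho=1/a$ and $c=a+\beta+1$. Then $g_\rho(a,c)\leq e^{a+\beta+1}<1/(ea)$, while $\cH_\rho'(a)\geq\xi_\rho/(ea)$. So Lemma \ref{lem:test} applies for large $\phi$.
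\end{proof}

\subsection{The critical cost}
The following theorem can also be read as a lower bound on the bankruptcy rate needed to induce any positive reserve.

\begin{theorem}\label{thm:betamax}
For every SNLP as in Theorem \ref{thm:main} and every bankruptcy rate function with maximal rate $\phi$, an element of $C^*$ can have $c_1^*>0$ only if
\begin{equation}\label{eq:betamax}
\Phi(q)\beta\leq\log\Big(1+\frac\phi q\Big)-\frac{\phi}{q+\phi}.
\end{equation}
Conversely, if positive values of $q$, $\phi$, $\beta$ and $\Phi(q)$ satisfy \eqref{eq:betamax} strictly, then some Brownian model with Parisian ruin has these values and $c_1^*>0$.
\end{theorem}

Thus the right-hand side of \eqref{eq:betamax} is the least upper bound on $\Phi(q)\beta_{\max}$ in \cite[Theorem 6.1]{M}.

\begin{proof}
The right-hand side is $f(\kappa)$. Let $v=\cH/g^*$ and $\ell=c_2^*-c_1^*$. By Lemma \ref{lem:CL} and Proposition \ref{prop:reduction}, $v\leq v'\leq\kappa v$. If $c_1^*>0$, Lemma \ref{lem:foc} gives $c_1^*\leq v(c_1^*)-v(0)\leq\kappa v(c_1^*)c_1^*$, so $v(c_1^*)\geq1/\kappa$. By \eqref{eq:beta} and \eqref{eq:f},
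\[
\beta\leq\ell-v(c_1^*)(e^\ell-1)\leq\ell-(e^\ell-1)/\kappa\leq f(\kappa).
\]

Conversely, let $\beta<f(\kappa)$. As $\rho\to\infty$, we have $\cH_\rho'(0)\to\kappa$ and
\[
g_\rho(0,\log\kappa)\to\frac{\kappa-1}{\log\kappa-\beta}<\kappa .
\]
So $\min g_\rho<\cH_\rho'(0)$ for large $\rho$, and $c_1^\rho>0$ by Lemma \ref{lem:foc}.
\end{proof}

\subsection{Completely monotone densities}
We use a theorem of Loeffen \cite{L09b}: if $\nu$ has a completely monotone density and $q>0$, then $\Phi'(q)e^{\Phi(q)x}-W_q(x)$ is completely monotone on $(0,\infty)$.

\begin{theorem}\label{thm:cm}
Suppose that $\nu$ has a completely monotone density. Let $\omega$ be a bankruptcy rate function with maximal rate $\phi$, and let $(c_1^*,c_2^*)\in C^*$. Then there is a Brownian motion with drift, with the same value of $\Phi(q)$, whose optimal reserve under Parisian ruin at rate $\phi$ and cost $\beta$ is at least $c_1^*$.
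\end{theorem}

\begin{proof}
We may assume that $c_1^*>0$. By Loeffen's theorem and \eqref{eq:mix}, we can normalise $\cH$ so that $\cH(x)=e^x-Y(x)$ for $x\geq0$, with $Y$ completely monotone and $Y(0)<1$. Put $h=-Y'$, and let $k$ be the kernel from Proposition \ref{prop:reduction}. By \eqref{eq:LT} and analytic continuation,
\[
\Big(\frac1{s-1}-\hat Y(s)\Big)\big(s-s\hat k(s)\big)=\cH(0),\qquad 0<s<1 .
\]
We have $k(\infty)\geq k(0)/\kappa>0$, and letting $s\downarrow0$ gives $(1+\int_0^\infty Y)\,k(\infty)=\cH(0)$. In particular, $Y$ is integrable and $Y(\infty)=0$. Also $k(0)\cH(0)=\cH'(0)=1+h(0)$. Hence
\begin{equation}\label{eq:moment}
\frac{\big(1+h(0)\big)\big(1+\int_0^\infty xh(x)\diff x\big)}{\big(1-\int_0^\infty h(x)\diff x\big)^2}=\frac{k(0)}{k(\infty)}\leq\kappa .
\end{equation}

As $\cH$ is smooth, Lemma \ref{lem:foc} gives $\cH'(c_1^*)=g(c_1^*,c_2^*)$. This is impossible if $\cH'$ is increasing, so $h$ is not identically zero. Being completely monotone and integrable, $h$ is then positive and log-convex, with $h'<0$. The tangent to $\log h$ at $c_1^*$ provides $\rho,\xi>0$ such that
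\[
h(x)\geq\rho\xi e^{-\rho x}\quad\text{for }x\geq0,\qquad\text{with equality at }x=c_1^* .
\]
Here $\xi\leq\int_0^\infty h<1$. The left-hand side of \eqref{eq:moment} increases with $h$, so comparison with \eqref{eq:xi} gives $\xi\leq\xi_\rho$. For $x\geq c_1^*$ it follows that
\[
\frac{\cH'(x)}{\cH'(c_1^*)}\geq\frac{e^x+\rho\xi e^{-\rho x}}{e^{c_1^*}+\rho\xi e^{-\rho c_1^*}}\geq\frac{\cH_\rho'(x)}{\cH_\rho'(c_1^*)}.
\]
Indeed, the middle term is a weighted mean of $e^{x-c_1^*}$ and $e^{-\rho(x-c_1^*)}$, and the weight of the smaller one increases with $\xi$. Integrating over $[c_1^*,c_2^*]$, we obtain $g_\rho(c_1^*,c_2^*)\leq\cH_\rho'(c_1^*)$. Lemma \ref{lem:test} concludes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:cm} fails for general L\'evy measures, because Brownian motion is not extremal in Theorem \ref{thm:main} at small costs. To see this, note that by \eqref{eq:delay},
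\begin{equation}\label{eq:cubic}
(L-V)(a+x)=r\Big(\frac x\alpha+\frac{x^2}2\Big)-p\Big(\frac{x^2}{2\alpha}+\frac{x^3}6\Big),\qquad 0\leq x\leq a .
\end{equation}
For $\alpha=2/a_0$, the number $r$ is of exact order $a_0-a$ as $a\uparrow a_0$. Taking $x=r/p$ shows that $B(a)$ is at least of order $(a_0-a)^2$. So $a_0-A(\beta)=O(\beta^{1/2})$.

Now consider a Brownian model with $c_1^\rho\geq a_0/2$. As in the last proof, $\cH_\rho'(c_1^\rho)=\min g_\rho$, so $\gamma:=-\cH_\rho''(c_1^\rho)$ is positive by convexity. This forces $\rho$ into the compact set $I(a_0/2)$. Since $\cH_\rho''(a_0)\geq0$, we get $\gamma\leq C(a_0-c_1^\rho)$ for an absolute constant $C$. As $\cH_\rho'\geq1$ and $\cH_\rho'''\geq1$, Equation \eqref{eq:beta} gives
\[
\beta\leq\int_0^\infty(\gamma x-x^2/2)^+\diff x=\tfrac23\gamma^3 .
\]
Thus $a_0-c_1^\rho$ is at least of order $\beta^{1/3}$ as $\beta\downarrow0$, uniformly in $\rho$ and $\phi$. For small $\beta$, the Parisian models of Theorem \ref{thm:main}(3) therefore have a larger reserve than every Brownian model.
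\end{remark}

\begin{remark}
For a given cost, the supremum of the reserve over models with a log-convex tail lies between the Brownian supremum and the bound \eqref{eq:main}. We have not identified it, apart from the two limits in Proposition \ref{prop:BM}. Nor have we identified the supremum over all L\'evy measures when $\phi$ is also given and \eqref{eq:betamax} holds.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Take $\Phi(q)=1$ and $(a,\alpha)=(1/2,4)$, so that $r\approx0.1033$ and $p\approx1.7520$. The cubic \eqref{eq:cubic} exceeds $0.00089$ at $x=0.066$. Hence a reserve of $0.5$, about nine tenths of the ceiling, is still possible at the cost $0.00089$.

For larger costs, Lemma \ref{lem:B}(3) gives an upper bound on $A$, and Proposition \ref{prop:BM}(2) together with \eqref{eq:main} gives a lower bound. For instance,
\[
0.047\leq A(1)\leq0.070,\qquad 0.0066\leq A(3)\leq0.0071 .
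\]
So when a payment costs $1/\Phi(q)$, the best double barrier strategy keeps at most $7\%$ of that amount in reserve, whatever the L\'evy measure and the bankruptcy rate function.

\end{document}
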